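\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tS}{\tilde S}
\newcommand{\tgam}{\tilde\gamma}

\title{A Short Proof of Equality of Opportunity via Post-Processing\\
under Position Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Re-ranking a list of recommendations changes the clicks by which its fairness
is measured. Nandy, DiCiccio, Venugopalan, Logan, Basu and El Karoui showed
that a weighted CDF transformation of the scores nevertheless achieves
equality of opportunity. We prove their theorem from one conditional
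expectation and the observation that, for a relevant item, nothing that
happens after the transformation depends on its group. Both parts of the
theorem and its corollary on exposure follow together, without Bayes' rule,
order statistics or any formula for the distribution of ranks. We state three
conditions that the original proof uses tacitly and show that none can be
dropped. The same argument shows that the companion claim for equalized odds
is false in general, and determines when it holds.
\end{abstract}

\section{Introduction}

Post-processing makes a trained model fair by transforming its scores
separately in each group~\cite{Hardt}. In classification, the labels stay
fixed while the scores change. In a recommender system they do not: new scores
give new positions, and users click less at lower positions. A transformation
that is fair for the logged clicks can therefore be unfair for the clicks that
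it goes on to produce.

Nandy et al.~\cite[Section 4.1]{Nandy} resolve this for equality of
opportunity. They weight each logged click by the inverse of the position
bias, and pass every score through the weighted cumulative distribution
function (CDF) of its group. Their main theorem says that, after re-ranking,
the groups agree both in the positions of their relevant items and in the
scores of their clicked items. Their proof rests on two auxiliary claims, one
on the scores of the clicks at a fixed position and one, obtained by Bayes'
rule, on the position of a click. The claims are summed over positions to
identify the weighted CDF. A formula with order statistics then gives the
first conclusion. For the second, both claims are applied again to the new
ranking, and the numerator and denominator of the resulting ratio are treated
separately.

We give a proof that needs none of these calculations. The weight of an item
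has conditional mean equal to its relevance, so the transformed score of a
relevant item is uniform in every group. That score is then ranked against its
rivals, and a coin decides the click. Neither operation involves the item's
group, so the \emph{joint} law of score, position and click is the same in all
groups. Every conclusion is a property of this one law, which we never have to
compute.

Section~\ref{sec:eopp} gives the model and the theorem, and compares our
hypotheses with those of~\cite{Nandy}. Section~\ref{sec:eodds} treats
equalized odds, and Section~\ref{sec:discussion} concludes. Counterexamples
and proofs are collected in the Appendix, where the main proof opens
Section~\ref{sec:proofs}.

\subsection{Related Work}

The closest work is~\cite{Nandy}, which contains the only earlier proof that
we know of. The model, the transformation and its guarantees are due to those
authors. So is the plan of first identifying the weighted CDF with the CDF of
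the relevant items. Our contribution is the shorter argument for this
identification and for everything after it.

The tools are classical. Inverse probability weighting goes back to Horvitz
and Thompson~\cite{HT}. Joachims et al.~\cite{JSS} applied it to position
bias, and our first step is their unbiasedness calculation. It also appears in
positive-unlabeled learning~\cite{Bekker} and in fair learning to
rank~\cite{Yadav}. Kallus and Zhou~\cite[Appendix E.2]{KZ} match quantiles
within the positive class to obtain equal opportunity when there is no
position bias. Our second step is the familiar principle that a common random
mechanism maps equal input laws to equal output laws; see Dawid~\cite{Dawid}
for the calculus of conditional independence. Finally, fairness for true
labels and for noisy labels are known to differ in
classification~\cite{Fogliato,Wang}, and Section~\ref{sec:eodds} is an
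instance of this in ranking.

\section{Equality of Opportunity under Position Bias}\label{sec:eopp}

A query has $J$ candidates, displayed in decreasing order of score. We follow
one candidate, with score $S=s(X)$, group $C$ and position $\gamma$. Let
$Y(j)\in\{0,1\}$ be the response that it would get at position $j$. We call
the item \emph{clicked} if $Y(\gamma)=1$, and \emph{relevant} if $R:=Y(1)$
equals $1$. Let $Z$ record its \emph{rivals}, that is, the scores and groups
of the other candidates, together with any data used to break ties. So that
the conditional probabilities below are defined, every group has positive
probability and positive base rate $M_c:=\Prob(R=1\mid C=c)$.

\begin{definition}[\cite{Nandy}]
A score $S$ with induced position $\gamma$ satisfies equality of opportunity
(\textit{EOpp}) if the law of $S$ given $C=c$ and $Y(\gamma)=1$ is the same
for all $c$. It satisfies equalized odds (\textit{EOdds}) if this also holds
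with $Y(\gamma)=0$.
\end{definition}

The click model of~\cite{Nandy} has two parts. Whatever the query and the
item, a relevant item is clicked at position $j$ with a fixed probability
$w_j$ (homogeneity), and an irrelevant item is never clicked (preservation of
hierarchy). We write them as one equation.

\begin{assumption}\label{ass:click}
For every position $j$, we have $\E[Y(j)\mid S,C,R,Z]=w_jR$.
\end{assumption}

The proof in~\cite{Nandy} also relies on the following conditions, which that
paper does not list. We return to them in Section~\ref{sec:hyp}.

\begin{assumption}\label{ass:tacit}\leavevmode
\begin{enumerate}
\item[(a)] Positivity: $w_j>0$ for all $j$.
\item[(b)] Continuity: for each $c$, the law of $S$ given $C=c$ and $R=1$ has
no atoms.
\item[(c)] Independent rivals: given $R=1$, $Z$ is independent of $(S,C)$.
\end{enumerate}
\end{assumption}

Condition (c) holds when the candidates are drawn i.i.d. It also allows the
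rivals to have any joint law among themselves.

\subsection{The Weighted CDF Transformation}

Give each item the weight $W:=Y(\gamma)/w_\gamma$, which is $1/w_\gamma$ if
the item is clicked and $0$ otherwise. The weighted CDF of group $c$ (written
$F^*_{c,1}$ in~\cite{Nandy}) and the transformed score are
\begin{equation}\label{eq:F}
F^*_c(t):=\frac{\E[W\,1_{\{S\le t\}}\mid C=c]}{\E[W\mid C=c]},
\qquad \tS:=F^*_C(S).
\end{equation}
Let $\tgam$ be the position of the item after all candidates are transformed
and sorted again. The variables $\gamma$, $\tS$ and $\tgam$ are functions of
$(S,C,Z)$. We may therefore put $j=\gamma$ or $j=\tgam$ in
Assumption~\ref{ass:click}, and the tower property gives
\begin{equation}\label{eq:click}
\E[Y(\gamma)\mid S,C,R,\gamma]=w_\gamma R,
\qquad
\E[Y(\tgam)\mid \tS,C,R,\tgam]=w_{\tgam}R.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:click} and~\ref{ass:tacit}, the joint law of
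$(\tS,\tgam,Y(\tgam))$ given $C=c$ and $Y(1)=1$ is the same for all $c$. In
particular, for all $j$, $t$, $c_1$ and $c_2$,
\begin{enumerate}
\item $\Prob(\tgam=j\mid C=c_1,\,Y(1)=1)=\Prob(\tgam=j\mid C=c_2,\,Y(1)=1)$;
\item $\Prob(\tS\le t\mid C=c_1,\,Y(\tgam)=1)
      =\Prob(\tS\le t\mid C=c_2,\,Y(\tgam)=1)$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are the theorem of~\cite{Nandy}, and part 2 says that $\tS$
satisfies \textit{EOpp}. The third coordinate of the joint law gives their
corollary that observed exposure is proportional to merit.

\begin{corollary}\label{cor:exposure}
Under the same assumptions, $\Prob(Y(\tgam)=1\mid C=c)/M_c$ is the same for
all $c$.
\end{corollary}

\subsection{Role of the Assumptions}\label{sec:hyp}

Stating Assumption~\ref{ass:tacit} loses nothing that is proved
in~\cite{Nandy}. That proof divides by every $w_j$, which requires (a). It
asserts that $\tS$ is uniform on the relevant items of each group, which
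requires (b), since an atom of $S$ gives an atom of $\tS$. It uses (c) when it
treats the rivals as an independent sample that is the same for all groups.
(It takes their transformed scores to be uniform, which irrelevant rivals need
not be. Our proof never needs their law.) Section~\ref{sec:examples} shows
that the theorem is false if any one of (a), (b) and (c) is deleted.

In fact our proof uses (c) only to ensure that
\begin{equation}\label{eq:weak}
\text{$\tgam$ is independent of $C$ given $\tS$ and $R=1$,}
\end{equation}
and the theorem holds with \eqref{eq:weak} in place of (c). The original proof
passes through the assertion that $\Prob(\tS\le t,\,\tgam=j\mid C=c,\,R=1)$
does not depend on $c$, and this implies \eqref{eq:weak}. Likewise, we use
Assumption~\ref{ass:click} only through \eqref{eq:click}, which is the form in
which the original proof applies the click model to the two rankings. Our
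argument thus covers every model in which the steps of the original one are
valid.

\subsection{A Variant for Discrete Scores}

Condition (b) can be removed by randomizing. If $S$ has an arbitrary CDF $F$,
and $V$ is uniform on $[0,1]$ and independent of $S$, then
$F(S-)+V\,(F(S)-F(S-))$ is uniform on $[0,1]$; see
R\"uschendorf~\cite{Ru}. Define $\tS$ by this formula with $F=F^*_C$, using
for each candidate a fresh $V$ that is independent of everything else, and
include the rivals' $V$'s in $Z$. The proof of Theorem~\ref{thm:main} uses (b)
only to make $\tS$ uniform, so it applies to this score as well.

\section{Equalized Odds under Position Bias}\label{sec:eodds}

Nandy et al.~\cite[Section 4.2]{Nandy} also state that a score that is
independent of $C$ given $Y(1)$ satisfies \textit{EOdds}. Their proof treats
only the clicked items. The unclicked items behave differently, because they
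are a mixture of irrelevant items and overlooked relevant ones, in proportions
that depend on the base rate.

In this section $S$ is whichever score is used for ranking, possibly after
post-processing. Let $\mu$ be its law given $R=0$, and let
$\kappa:=\Prob(Y(\gamma)=0\mid R=1)$. If $\kappa>0$, let $\nu$ be the law of
$S$ given $R=1$ and $Y(\gamma)=0$.

\begin{proposition}\label{prop:eodds}
Suppose that Assumptions~\ref{ass:click} and~\ref{ass:tacit}(c) hold, that
$0<M_c<1$ for all $c$, and that $S$ is independent of $C$ given $R$. Then $S$
satisfies \textit{EOpp}. It satisfies \textit{EOdds} if and only if
$\kappa=0$, or $\nu=\mu$, or all the base rates $M_c$ are equal.
\end{proposition}

Even a purely random ranking can fail this criterion. Take two i.i.d.\
candidates, $w_2=1/2$, and $S$ uniform on $[0,1]$ and independent of $(C,R)$.
A relevant item with score $t$ goes unclicked with probability $(1-t)/2$.
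Hence $\kappa=1/4$ and $\nu([0,1/2])=3/4$, whereas $\mu([0,1/2])=1/2$. For two
groups with base rates $1/2$ and $2/5$, the probability
$\Prob(S\le 1/2\mid C=c,\,Y(\gamma)=0)$ equals $11/20$ and $15/28$
respectively.

\section{Discussion}\label{sec:discussion}

The weighted CDF transformation is fair because it makes score and group
independent among the relevant items, and neither ranking nor clicking brings
the dependence back. Every clicked item is relevant, so the independence
survives conditioning on a click. It need not survive conditioning on the
absence of a click.

The proof also indicates what to check in an application. The guarantee can
fail when some positions are never examined, or when different groups face
different competition. Like the original theorem, it is a population statement
with known $w_j$, and we have not addressed the estimation of $w_j$ or of
$F^*_c$.

\section{Appendix}

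\subsection{Counterexamples without Assumption~\ref{ass:tacit}}
\label{sec:examples}

These examples are not used in the proofs. Each has $J=2$ and two equally
likely groups $a$ and $b$. We follow a uniformly chosen candidate, break ties
by a fair coin, and let $Y(2)$ be $R$ times an independent
$\mathit{Bernoulli}(w_2)$ variable. Each example satisfies
Assumption~\ref{ass:click} and two parts of Assumption~\ref{ass:tacit}, and
violates part 1 of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Without positivity:}
Let $w_2=0$, with unclicked items still given weight $0$. Take i.i.d.\
candidates, all relevant, with $S$ uniform on $[0,1]$ in group $a$ and on
$[1,2]$ in group $b$. An item with score $s$ is clicked with probability
$s/2$, so $F^*_a(u)=u^2$ and $F^*_b(1+u)=(2u+u^2)/3>u^2$ for $0<u<1$. The
rival's transformed score has a continuous, strictly increasing CDF on
$[0,1]$. Hence an item of group $b$ is strictly more likely to be ranked first
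than an item of group $a$.

\medskip\noindent\textbf{Without continuity:}
Let $w_2=1/2$. Take i.i.d.\ candidates, all relevant, with $S$ constant in
group $a$ and uniform on $[0,1]$ in group $b$. Almost surely, $\tS=1$ in group
$a$ and $\tS<1$ in group $b$. The probabilities of being ranked first are
$3/4$ and $1/4$.

\medskip\noindent\textbf{Without independent rivals:}
Let $w_2=1/2$. Each query has one relevant and one irrelevant candidate, both
from the same group. The relevant score is uniform on $[0,1]$. The irrelevant
score is $1/2$ in group $a$ and $0$ in group $b$. Then $F^*_c(t)=t$ on $[0,1]$
for both groups, and a relevant item is ranked first with probability $1/2$ in
group $a$ and $1$ in group $b$.

\subsection{Proofs}\label{sec:proofs}

We write $\Prob_c$ for probability conditional on $C=c$ and $R=1$.

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:main}}}]
The first identity in \eqref{eq:click} says that $\E[W\mid S,C,R,\gamma]=R$.
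We may therefore replace $W$ by $R$ in \eqref{eq:F}, which gives
$F^*_c(t)=\Prob_c(S\le t)$. Under $\Prob_c$, the triple
$(\tS,\tgam,Y(\tgam))$ is then generated as follows.
\begin{itemize}
\item $\tS=F^*_c(S)$ is uniform on $[0,1]$, because $F^*_c$ is the CDF of $S$
and is continuous.
\item $\tgam$ is a fixed function of $(\tS,Z)$: transform the rivals' scores
and sort. By Assumption~\ref{ass:tacit}(c), $Z$ is independent of $\tS$ and
has the same law for all $c$.
\item Given $(\tS,\tgam)$, the click $Y(\tgam)$ is
$\mathit{Bernoulli}(w_{\tgam})$, by the second identity in \eqref{eq:click}.
\end{itemize}
None of the three steps depends on $c$, so neither does the law of the triple.
Part 1 is its second marginal. A click implies $R=1$, so the probability in
part 2 is $\Prob_c(\tS\le t\mid Y(\tgam)=1)$, which is also determined by this
law.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Corollary~\ref{cor:exposure}}}]
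A click implies $R=1$, so the ratio equals $\Prob_c(Y(\tgam)=1)$. This does
not depend on $c$, by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition~\ref{prop:eodds}}}]
By hypothesis, $S$ has the same law under every $\Prob_c$. The second and
third steps above, applied to $(S,\gamma)$, show that $(S,\gamma,Y(\gamma))$
does too. This gives \textit{EOpp} as before. It also shows that $\kappa$ and
$\nu$, like $\mu$, are unchanged by conditioning on $C=c$.

If $\kappa=0$, the law of $S$ given $C=c$ and $Y(\gamma)=0$ is $\mu$ for all
$c$. If $\kappa>0$, splitting according to $R$ shows that this law is
\[
\mu+\lambda_c(\nu-\mu),
\qquad \lambda_c=\frac{\kappa M_c}{1-M_c+\kappa M_c}.
\]
Since $\lambda_c$ is strictly increasing in $M_c$, these laws coincide exactly
when $\nu=\mu$ or all the $M_c$ are equal.
\end{proof}

\end{document}
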